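# Pixel Limits for Filtering in Worst-Case Stationary Noise with Dead Pixels: Edges, Corners, and Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Varley, Molloy, and Nair derived the optimal linear filter for a finite-dimensional state observed through a whole image in spatially stationary noise. They left open how well finitely many pixels can approximate it. We determine this up to logarithmic factors for scalar images made of separated, possibly blurred landmarks. The error is taken in the worst case over stationary noise of bounded variance, and each pixel is dead with a fixed positive probability. Until it reaches the error floor of the continuum filter, the best layout of $N$ pixels has excess mean square error $N^{-2/3}$ for a straight edge, $N^{-4/5}$ for a polygon, $N^{-2r/(2r+1)}$ for a corner where $r$ faces meet, and $N^{-1}$ for a curved edge. The lower bounds hold for every fixed layout and every filter, even one that knows the dead pixels and the noise covariance. The upper bounds are attained by a linear filter that does not use the covariance.

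## I. Introduction

Cameras and lidars report thousands or millions of values per frame, often to estimate a handful of state variables. Varley, Molloy, and Nair [1] model such a frame as a random field on $\mathbb R^d$. They show that spatially stationary noise leads to an explicit optimal gain and a finite-dimensional Riccati equation. Any implementation, however, reads finitely many pixels. How close it can come to the continuum filter, and where the pixels should be placed, are left in [1] for future work.

A layout is normally fixed before the noise spectrum is known, so we judge it by its worst case over all stationary noise of variance at most one. This isolates the hypothesis on which [1] rests. Without stationarity the noise could be a random multiple of the observed pattern, and extra pixels would be useless. We also let each pixel be dead with a fixed probability $\delta>0$, which may be arbitrarily small.

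The value of $N$ pixels then depends on the geometry of the pattern, as Table I shows.

**Table I.** Worst-case excess error, up to constants. With blur radius $\varepsilon>0$, the last column is added to both bounds.

| Landmark | Lower bound, every layout | Upper bound, best layout | Continuum filter |
|---|---|---|---|
| Straight edge | $(N\log^2N)^{-2/3}$ | $N^{-2/3}$ | $\log^{-2}(1/\varepsilon)$ |
| Corner of $r$ faces | $(N\log^2N)^{-2r/(2r+1)}$ | $N^{-2r/(2r+1)}$ | $\log^{-2r}(1/\varepsilon)$ |
| Curved edge | $N^{-1}$ | $N^{-1}\log N$ | $\varepsilon^{d-1}$ |

### A. Literature Review

The placement of samples in correlated noise goes back to Sacks and Ylvisaker [2]; see also [3]. That theory takes the covariance as known. Robust matched filtering [4], [5] allows an uncertain covariance but does not choose the sampling points. We borrow its duality between weights and least favorable spectra. In computer vision, corners are preferred to edges because they constrain two components of displacement [6]. The mechanism here is different, since it is present even for a scalar state.

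The closest mathematical work is in harmonic analysis. On a full grid, our worst-case information is governed by Lebesgue constants, which grow logarithmically for polyhedra and polynomially for balls [7]. For freely chosen frequencies, Bourgain [8] constructed sums of $N$ sines with maximum $O(N^{2/3})$, in connection with a problem of Bohr; see also [9]. Our straight-edge layout adapts his random construction, and our corner layout is a product version of it. The best published lower bound for sine sums that we know, due to Konyagin [10], exceeds $\sqrt N$ only by a logarithmic factor.

Our converse uses Pisier's inequality [11], [12] and two devices from random Fourier series [9], [13]: averaging over translations, and the Paley–Zygmund lower bound over dyadic blocks.

### B. Contributions

The main result is Theorem IV.1, which establishes Table I. For blurred patterns, the noise that witnesses the lower bounds satisfies every assumption of [1]. Corollary IV.1 gives the number of pixels needed to match the continuum filter within a constant factor.

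The principal new step is the converse for polyhedral patterns, Theorem IV.3. It covers arbitrary pixel positions and arbitrary real weights, including weights chosen after the failures are known. The dead pixels are used to replace the difficult part of the pattern by a centered random function, which stationary noise can imitate with little power.

The scope has several limits. The layout is constant in time, positions are exact, and the noise has no bandwidth limit. The worst covariance may depend on the surviving pixels. We do not prove the polyhedral lower bound for $\delta=0$. Finally, the polyhedral floor is logarithmic in the blur, so the corresponding power laws describe very sharp images.

### C. Organization

Section II collects preliminaries and Section III defines the model. Section IV states the main result and derives the lower bounds. Section V constructs the layouts and completes the proof. Section VI gives the algorithm and comparisons, and Section VII gives an example.

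## II. Preliminaries

The letters $c,C$ denote positive constants that may change from line to line. They never depend on the pixel budget $N$, the blur radius $\varepsilon$, the layout, or the noise covariance.

### A. Fourier Norms on Finite Sets

As in [1], $i\in\mathbb R^d$ is the spatial index, $j=\sqrt{-1}$, and $\bar f(\omega)=\int f(i)e^{-2\pi j\omega\cdot i}di$. For a finite set $X\subset\mathbb R^d$ and weights $a\in\mathbb C^X$, put
$$\bar a(\omega)=\sum_{i\in X}a(i)e^{-2\pi j\omega\cdot i},\qquad \|a\|_*=\sup_\omega|\bar a(\omega)|,\qquad \langle a,g\rangle=\sum_{i\in X}a(i)g(i).$$
Averaging $|\bar a|^2$ over large cubes gives $\|a\|_2\le\|a\|_*$.

Let $\mathcal R$ be the set of continuous real stationary covariance functions with $R(0)\le1$, and write $R_X=[R(i-i')]_{i,i'\in X}$. By Bochner's theorem,
$$a^\top R_Xa\le\|a\|_*^2\qquad(a\in\mathbb R^X,\ R\in\mathcal R).\tag{1}$$
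For a real function $g$, define the dual norm
$$\|g\|_X=\max\{\langle a,g\rangle: a\in\mathbb R^X,\ \|a\|_*\le1\},$$
with $\|g\|_\emptyset=0$. Both norms are invariant under invertible affine changes of coordinates.

**Lemma II.1.**

(a) The unit ball of $\|\cdot\|_X$ is the closed convex hull of the functions $\cos(2\pi\omega\cdot i+\theta)$ restricted to $X$.

(b) The norm is nondecreasing in $X$. It satisfies $\|fg\|_X\le\|f\|_X\|g\|_X$ and $\|g\|_X\le\sqrt{|X|}\sup|g|$.

(c) If $f$ is a real Schwartz function on $\mathbb R^{d'}$ and $u:\mathbb R^d\to\mathbb R^{d'}$ is affine, then $\|f\circ u\|_X\le\|\bar f\|_{L_1}$.

*Proof.* For real $a$, the norm $\|a\|_*$ is the supremum of the pairings of $a$ with these cosines. The bipolar theorem gives (a). Part (b) follows by extending weights by zero, by writing a product of cosines as an average of two cosines, and from $\|a\|_2\le\|a\|_*$. Part (c) follows from (a) and Fourier inversion. ∎

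### B. Random Signs

Let $\sigma=(\sigma_i)_{i\in X}$ be independent fair signs, and let $\sigma a$ denote a pointwise product. If $\zeta_i$ are independent centered scalars with $|\zeta_i|\le B$, then in any normed space
$$E\Big\|\sum_i\zeta_ib_i\Big\|\le2B\,E\Big\|\sum_i\sigma_ib_i\Big\|.\tag{2}$$
For real $\zeta_i$, choose conditionally independent signs with $E[\sigma_i\mid\zeta]=\zeta_i/B$ and apply Jensen's inequality. For complex $\zeta_i$, treat the real and imaginary parts separately.

**Theorem II.2 (Pisier's inequality [11], [12]).** There is an absolute constant $C$ such that, for every norm on $\mathbb R^m$ and every $f:\{\pm1\}^X\to\mathbb R^m$, the coefficients $f_i=E[\sigma_if(\sigma)]$ satisfy
$$\Big(E\Big\|\sum_i\sigma_if_i\Big\|^2\Big)^{1/2}\le C\log(m+1)\,\big(E\|f(\sigma)\|^2\big)^{1/2}.$$

## III. Problem Formulation and Assumptions

We use the model of [1] with a scalar measurement field:
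$$x_{k+1}=Ax_k+w_k,\qquad z_k(i)=\gamma(i)x_k+v_k(i),\qquad \gamma(i)=\sum_{q=1}^pg_{q,\varepsilon}(i)H_q.\tag{3}$$
Here $x_k\in\mathbb R^n$, and $H_1,\dots,H_p$ are the rows of a matrix $H$. The output $H_qx_k$ sets the amplitude of a pattern $g_q$, blurred at radius $\varepsilon$. Specifically,
$$g_\varepsilon(i)=\int g(i-\varepsilon t)\varphi(t)\,dt,$$
where $\varphi$ is a fixed smooth probability density supported in the unit ball. The value $\varepsilon=0$ means no blur.

In the following definitions, every $\beta$ is a real, smooth, compactly supported function.

**Definition III.1 (Polyhedral landmark).** A function $g$ is *polyhedral of order* $r\in\{1,\dots,d\}$ if both conditions below hold.

1. It is a finite sum of terms $\beta\,1_{U_1}\cdots1_{U_t}$ with $0\le t\le r$. In each term, the $U$'s are open or closed half-spaces with linearly independent normals.
2. In some affine coordinates, $g=\beta_0+\beta_11\{i_1>0,\dots,i_r>0\}$ near the origin wherever $i_1\cdots i_r\ne0$, and $\beta_1(0)\ne0$.

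**Definition III.2 (Curved landmark).** For $d\ge2$, a function $g$ is *curved* if $g=\beta_0+\beta_11_\Omega$, where $\Omega$ is a bounded open set with smooth boundary, and $\beta_1\ne0$ at some boundary point of nonzero Gaussian curvature.

A straight step edge that fades out smoothly has order 1. By a partition of unity, the indicator of a planar polygon has order 2, and that of a box in $\mathbb R^d$ has order $d$. The indicator of an open ball is curved.

Our assumptions are as follows.

**A1.** The covariance $Q$ of $w_k$ is positive definite, $H$ has full row rank, and $(A,H)$ is detectable.

**A2.** The variables $x_0,w_k,v_k$ are independent, centered, and Gaussian. The fields $v_k$ have a common covariance $R\in\mathcal R$.

**A3.** The functions $g_1,\dots,g_p$ are polyhedral or curved landmarks with pairwise disjoint supports.

**A4.** A *layout* is a finite set $X\subset\mathbb R^d$. Each pixel is permanently dead with probability $\delta\in(0,1)$, independently of everything else. The filter knows the surviving set $X'$ and reads $z_k$ on it.

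Gaussianity is needed only for the lower bounds. The linear filter constructed below has the same guarantee for any mutually uncorrelated noises with these covariances.

If $R_X$ is invertible, the conditional mean of $x_k$ given the readings on $X$ up to time $k$ is a Kalman filter. Its error covariance obeys
$$P_k=\big((AP_{k-1}A^\top+Q)^{-1}+H^\top\Gamma H\big)^{-1},\tag{4}$$
where $\Gamma_{qq'}=g_{q,\varepsilon}^\top R_X^{-1}g_{q',\varepsilon}$, and $\Gamma=0$ if $X$ is empty. The continuum filter obeys the same recursion with
$$\Gamma_{qq'}=\int\frac{\bar g_{q,\varepsilon}(\omega)^*\,\bar g_{q',\varepsilon}(\omega)}{\bar R(\omega)}\,d\omega;\tag{5}$$
see [1, Theorem IV.3 and Lemma V.1].

Let $P^{(s)}$ be the limit of (4) for $\Gamma=sI$. Define $J_\star=\lim_{s\to\infty}\operatorname{tr}P^{(s)}$, the error that remains as the noise on $Hx_k$ vanishes.

**Lemma III.1.** Under A1 the following hold.

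(a) For every $\Gamma\succeq0$ and every $q$, recursion (4) satisfies
$$\liminf_k\operatorname{tr}P_k\ge J_\star+\frac{c}{1+\Gamma_{qq}}.$$

(b) There is a fixed gain $K$ with the following property. If $y_k=Hx_k+n_k$, where $n_k$ is centered white noise of covariance $V$ uncorrelated with $x_0$ and the process noise, then
$$\hat x_k=A\hat x_{k-1}+K(y_k-HA\hat x_{k-1})\tag{6}$$
has limiting mean square error at most $J_\star+C\operatorname{tr}V$.

The proof is in the Appendix.

Let $J(X,R)$ be the limit superior of the mean square error of the conditional mean. No causal filter using $X$ does better, even if it is nonlinear and knows $R$. The *worst-case excess error* of $X$ is
$$\mathcal E(X)=\sup_{R\in\mathcal R}J(X,R)-J_\star.\tag{7}$$
For $\varepsilon>0$, define $\mathcal E_\infty$ in the same way for the continuum filter, taking the supremum over those $R\in\mathcal R$ that satisfy the assumptions of [1].

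To verify those assumptions, let $R_e(i)=e^{-|i|}$, whose transform is a positive multiple of $(1+4\pi^2|\omega|^2)^{-(d+1)/2}$. Call $R\in\mathcal R$ *regular* if $R\in L_1$, all derivatives of $\bar R$ exist and are bounded, and $\bar R$ dominates a positive multiple of $\bar R_e$.

For regular $R$ and small $\varepsilon>0$, the function $\bar\gamma/\bar R$ is Schwartz, which gives the integrability assumptions of [1]. The blurred landmarks are nonzero and have disjoint supports, so (5) is positive definite. Hence $H^\top\Gamma H$ has the same kernel as $H$, and A1 gives the stabilizability and detectability assumptions of [1].

## IV. Limits of Finite-Pixel Filtering

### A. The Main Result

If some landmark is polyhedral, let $r$ be the smallest order that occurs, and set
$$e_N^-=(N\log^2N)^{-\frac{2r}{2r+1}},\qquad e_N^+=N^{-\frac{2r}{2r+1}},\qquad s_\varepsilon=\log^{2r}(1/\varepsilon).$$
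If all landmarks are curved, set
$$e_N^-=N^{-1},\qquad e_N^+=N^{-1}\log N,\qquad s_\varepsilon=\varepsilon^{1-d}.$$
In both cases $s_0=\infty$.

**Theorem IV.1.** Let A1–A4 hold. There are positive constants $c,C,N_0,\varepsilon_0$, depending on the system, the landmarks, $\varphi$, and $\delta$, such that the following hold for $N\ge N_0$ and $0\le\varepsilon\le\varepsilon_0$.

(i) For every layout with $|X|\le N$, with probability at least $0.9$,
$$\mathcal E(X')\ge c\,(e_N^-+1/s_\varepsilon).$$
This remains true if the supremum in (7) is restricted to regular covariances.

(ii) There is a layout with $|X|\le N$ such that, with probability at least $0.9$,
$$\mathcal E(X')\le C\,(e_N^++1/s_\varepsilon).$$
A linear time-invariant filter that does not depend on $R$ attains this bound.

(iii) If $\varepsilon>0$, then $c/s_\varepsilon\le\mathcal E_\infty\le C/s_\varepsilon$.

Solving these bounds for $N$ gives the cost of approaching the continuum filter.

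**Corollary IV.1.** Under A1–A4, suppose that $\mathcal E(X')=O(\mathcal E_\infty)$ is required with probability at least $0.9$ as $\varepsilon\to0$.

- In the polyhedral case, order $s_\varepsilon^{1+1/(2r)}$ pixels suffice, and order $s_\varepsilon^{1+1/(2r)}/\log^2s_\varepsilon$ are necessary.
- In the curved case, order $s_\varepsilon\log s_\varepsilon$ pixels suffice, and order $s_\varepsilon$ are necessary.

The proof of Theorem IV.1 is completed in Section V-D.

### B. From Filtering Error to a Fourier Norm

**Lemma IV.2.** Let $X$ be finite.

(a) For each $q$ there is a regular $R$ with
$$J(X,R)-J_\star\ge c\,(1+\|g_{q,\varepsilon}\|_X)^{-2}.$$

(b) Let $a_1,\dots,a_p\in\mathbb R^X$. Suppose that $\langle a_q,g_{q,\varepsilon}\rangle\ne0$ and that the other blurred landmarks vanish on the support of $a_q$. Then one filter of the form (6) has, for all $R\in\mathcal R$, excess error at most
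$$C\sum_q\frac{\|a_q\|_*^2}{\langle a_q,g_{q,\varepsilon}\rangle^2}.$$

*Proof.* (a) Write $g=g_{q,\varepsilon}$ and $t=1+\|g\|_X$. In finite dimensions, an interior point of the closure of a convex set belongs to the set. Lemma II.1(a) therefore gives a finite representation
$$g(i)=t\sum_m\lambda_m\cos(2\pi\omega_m\cdot i+\theta_m)\quad(i\in X),\qquad \lambda_m\ge0,\quad\sum_m\lambda_m=1.$$
Put $R_0(i)=\sum_m\lambda_m\cos(2\pi\omega_m\cdot i)$. For real $a$, Cauchy–Schwarz gives
$$\langle a,g\rangle^2\le t^2\sum_m\lambda_m|\bar a(\omega_m)|^2=t^2a^\top(R_0)_Xa.$$
The covariance $R(i)=\frac12R_0(i)e^{-\tau|i|^2}+\frac12R_e(i)$ is regular for every $\tau>0$. Since $(R_e)_X\succ0$, we have $R_X\succeq\frac12(R_0)_X$ for small $\tau$. Thus
$$\Gamma_{qq}=\max_{a\ne0}\frac{\langle a,g\rangle^2}{a^\top R_Xa}\le2t^2,$$
and Lemma III.1(a) applies. For empty $X$, it applies directly with $\Gamma=0$.

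(b) The statistic $y_{k,q}=\langle a_q,z_k\rangle/\langle a_q,g_{q,\varepsilon}\rangle$ equals $H_qx_k$ plus noise. By (1), the noise variance is at most the $q$th summand. Apply Lemma III.1(b). ∎

### C. Polyhedral Landmarks

This subsection proves the following estimate.

**Theorem IV.3.** Let $g$ be polyhedral of order $r$. For all $N\ge3$, $|X|\le N$, $\delta\in(0,1)$, and $\varepsilon\ge0$,
$$E\|g_\varepsilon\|_{X'}\le C\left(\frac{N\log^2N}{\delta^2}\right)^{r/(2r+1)},$$
where $C$ depends only on $g$.

Two lemmas are needed first. For an affine function $u:\mathbb R^d\to\mathbb R$, divide the pixels in $\{u>0\}$ into *layers*
$$X_l=\{i\in X:2^{l-1}<u(i)\le2^l\},\qquad l\in\mathbb Z.$$
The first lemma is a form of the Paley–Zygmund bound [9]. We prove it for arbitrary real positions.

**Lemma IV.4.** For $a\in\mathbb R^X$, we have $\sum_l\|a\|_{\ell_2(X_l)}\le C\,E\|\sigma a\|_*$, with $C$ absolute.

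*Proof.* Let $\theta_i$ be independent uniform phases, and put
$$G_l(t)=\sum_{i\in X_l}a(i)\cos(tu(i)+\theta_i).$$
Applying (2) with $\zeta_i=e^{j\theta_i}1\{u(i)>0\}$ gives
$$E\sup_t\sum_lG_l(t)\le2E\|\sigma a\|_*.\tag{8}$$

We choose $t$ one layer at a time. Let $l_0\le l\le l_1$ include all nonempty layers. Set $t_{l_0-1}=0$ and $t_l=t_{l-1}+\eta_l2^{-l}$, where $\eta_l$ is the sign of
$$Z_l=-\sum_{i\in X_l}a(i)\,\mu_i\sin(2^{-l}u(i))\,\sin(t_{l-1}u(i)+\theta_i),\qquad \mu_i=\prod_{m=l+1}^{l_1}\cos(2^{-m}u(i)).$$
Ties are broken by an independent fair coin.

Let $\mathcal F_l$ be generated by the phases and signs up to layer $l$. Given $\mathcal F_{l-1}$, the variable $Z_l$ is symmetric. Hence $\eta_{l+1},\dots,\eta_{l_1}$ are independent fair signs, independent of $\mathcal F_l$. It follows that
$$\begin{aligned}E[G_l(t_{l_1})\mid\mathcal F_l]&=\sum_{i\in X_l}a(i)\mu_i\cos(t_lu(i)+\theta_i)\\&=\sum_{i\in X_l}a(i)\mu_i\cos(2^{-l}u(i))\cos(t_{l-1}u(i)+\theta_i)+|Z_l|.\end{aligned}$$
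The last sum has mean zero, so $EG_l(t_{l_1})=E|Z_l|$.

On $X_l$ we have $\sin(2^{-l}u(i))\ge\sin\frac12$ and $\mu_i\ge\prod_{m\ge1}\cos2^{-m}=\sin1$. Given $\mathcal F_{l-1}$, the phases $t_{l-1}u(i)+\theta_i$ are independent and uniform, so $EZ_l^4\le3(EZ_l^2)^2$. Hölder's inequality now gives
$$E|Z_l|\ge(EZ_l^2/3)^{1/2}\ge c\|a\|_{\ell_2(X_l)}.$$
Sum over $l$ and use (8). ∎

**Lemma IV.5.** Let $|X|\le N$ with $N\ge3$, and let $b\in\mathbb R^X$ vanish where $u\le0$. Then, with $C$ absolute,
$$E\|\sigma b\|_X\le C\log N\,\max_l\|b\|_{\ell_2(X_l)}.$$

*Proof.* For each $\sigma$, choose $a_\sigma\in\mathbb R^X$ with $\|a_\sigma\|_*\le1$ and $\langle a_\sigma,\sigma b\rangle=\|\sigma b\|_X$. Define the vectors $a^{(i)}=E[\sigma_ia_\sigma]$ and their diagonal $\alpha(i)=a^{(i)}(i)$. Then
$$E\|\sigma b\|_X=\langle\alpha,b\rangle,\qquad E\Big\|\sum_i\sigma_ia^{(i)}\Big\|_*\le C\log N,$$
where the inequality is Theorem II.2.

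The modulation $(T_\omega a)(i')=e^{2\pi j\omega\cdot i'}a(i')$ preserves $\|\cdot\|_*$. Together with (2), this gives, for every $\omega$,
$$E\Big\|\sum_i\sigma_ie^{-2\pi j\omega\cdot i}\,T_\omega a^{(i)}\Big\|_*\le C\log N.$$
Average over $\omega$ in a cube whose side tends to infinity. The average of $e^{-2\pi j\omega\cdot i}T_\omega a^{(i)}$ tends to $\alpha(i)1_{\{i\}}$. By convexity, $E\|\sigma\alpha\|_*\le C\log N$. Lemma IV.4 then yields
$$\langle\alpha,b\rangle\le\max_l\|b\|_{\ell_2(X_l)}\sum_l\|\alpha\|_{\ell_2(X_l)}\le C\log N\,\max_l\|b\|_{\ell_2(X_l)}.\qquad∎$$

*Proof of Theorem IV.3.* Convexity gives $\|g_\varepsilon\|_{X'}\le\int\|g\|_{X'-\varepsilon t}\,\varphi(t)\,dt$. Since the claimed bound is uniform over layouts, it suffices to take $\varepsilon=0$. Replacing closed half-spaces by means of $1_U=1-1_{U^c}$, we may also assume that all half-spaces are open.

*Step 1: heavily populated layers.* Fix $L\ge1$. For each half-space $U=\{u>0\}$ in the representation of $g$, call a layer *heavy* if it has more than $N/L$ pixels, and *light* otherwise. There are fewer than $L$ heavy layers.

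Choose a smooth $\psi\ge0$, supported in $[\frac12,2]$, with $\sum_m\psi(2^{-m}t)=1$ for $t>0$. Let $\Lambda$ consist of $l-1$ and $l$ for all heavy layers $l$, and put
$$f_U=\sum_{m\in\Lambda}\psi(2^{-m}u).$$
Then $0\le f_U\le1$, and $f_U=1_U$ at every pixel outside the light layers of $U$. Lemma II.1(c) gives $\|f_U\|_X\le CL$.

Let $\tilde g$ result from replacing each $1_U$ by $f_U$. By Lemma II.1(b) and (c),
$$\|\tilde g\|_X\le CL^r.\tag{9}$$
Assign each pixel where $g\ne\tilde g$ to one half-space for which it lies in a light layer. This gives $g-\tilde g=\sum_Ub_U$ on $X$, where $|b_U|\le C$ and $b_U$ is supported on the light layers of $U$.

*Step 2: dead pixels.* Set $\zeta_i=1$ if pixel $i$ survives, and $\zeta_i=1-1/\delta$ if it is dead. These variables are independent and centered, with $|\zeta_i|\le1/\delta$. The function $\tilde g+\sum_U\zeta b_U$ agrees with $g$ on $X'$. Consequently,
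$$\|g\|_{X'}\le\|\tilde g\|_X+\sum_U\|\zeta b_U\|_X.$$
By (2), (9), and Lemma IV.5,
$$E\|g\|_{X'}\le CL^r+\frac{C\log N}{\delta}\sqrt{\frac NL}.$$
The choice $L=(N\log^2N/\delta^2)^{1/(2r+1)}$ proves the theorem. ∎

### D. The Effect of Blur

The following estimates are the continuous analogues of the classical bounds on Lebesgue constants [7].

**Lemma IV.6.** For $0<\varepsilon\le\frac12$, the norm $\|\bar g_\varepsilon\|_{L_1}$ is at most $C\log^r(1/\varepsilon)$ if $g$ is polyhedral of order $r$, and at most $C\varepsilon^{-(d-1)/2}$ if $g$ is curved.

*Proof.* We have $\bar g_\varepsilon(\omega)=\bar g(\omega)\bar\varphi(\varepsilon\omega)$. For a polyhedral term, choose coordinates in which its $t\le r$ half-spaces are coordinate half-spaces. Integration by parts bounds its transform by
$$C\prod_{m\le t}(1+|\omega_m|)^{-1}\prod_{m>t}(1+|\omega_m|)^{-2}.$$
The blur contributes at most $C\prod_m(1+\varepsilon|\omega_m|)^{-1}$. Integrating gives the first bound.

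For a curved landmark, $\|g(\cdot+t)-g\|_{L_2}^2\le C|t|$. By Plancherel's theorem, the integral of $|\bar g|^2$ over the shell $2^l\le|\omega|<2^{l+1}$ is at most $C2^{-l}$. By Cauchy–Schwarz, that of $|\bar g|$ is at most $C2^{l(d-1)/2}$. Multiply by the blur factor $C(1+\varepsilon2^l)^{-d}$ and sum over $l\ge0$. The unit ball contributes only a constant. ∎

## V. Layout Derivation

### A. Sampling a Template

Each layout is sampled from a *template*, a set of weights that responds to the landmark but only weakly to every sinusoid. The sampling step follows the idea of [8].

**Lemma V.1.** Let $|g|\le B$, and let $M\ge N$ be an integer. Suppose that real weights $a_0$ are supported on $\{\Delta m:m\in\mathbb Z^d,\ |m|_\infty\le M\}$ for some $\Delta>0$, and satisfy
$$\|a_0\|_1=1,\qquad\max|a_0|\le N^{-3},\qquad|\langle a_0,g\rangle|\ge b>0.$$
For large $N$, there is a set $X\subset\operatorname{supp}a_0$ of $N$ pixels such that, with probability $1-O(1/N)$, the weights $a=\operatorname{sign}(a_0)1_{X'}$ satisfy
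$$\frac{\|a\|_*}{|\langle a,g\rangle|}\le C\Big(\|a_0\|_*+\sqrt{\frac{\log M}{N}}\Big).\tag{10}$$
All constants depend only on $b,B,\delta,d$.

*Proof.* Draw $N$ independent points from the distribution $|a_0|$, and let each survive with probability $1-\delta$. Let $a$ be the sum of the signed unit masses of the survivors, so that $Ea=(1-\delta)Na_0$.

Two draws coincide with probability at most $1/N$. By Chebyshev's inequality, $|\langle a,g\rangle|\ge(1-\delta)bN/2$ except with probability $O(1/N)$.

As a function of $\nu=\Delta\omega$, the difference $\bar a-E\bar a$ is 1-periodic in each coordinate and has Lipschitz constant $O(NM)$. Its supremum is therefore within $O(1)$ of its maximum on a grid of $(NM)^d\le M^{2d}$ points. At each grid point, Hoeffding's inequality gives
$$\Pr(|\bar a-E\bar a|>t)\le4e^{-t^2/(4N)}.$$
Take $t^2=4(2d+1)N\log M$. Except with probability at most $4/N$,
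$$\|a\|_*\le N\|a_0\|_*+C\sqrt{N\log M}.$$
Thus the draws are distinct and (10) holds with joint probability $1-O(1/N)$. Averaging over the draws gives a fixed set $X$ with the stated property. ∎

### B. Straight Edges and Corners

**Lemma V.2.** Let $g$ be polyhedral of order $r$. For large $N$ and small $\varepsilon\ge0$, there is a layout of $N$ pixels, in any prescribed neighborhood of its corner, whose survivors carry weights $a$ satisfying
$$\frac{\|a\|_*^2}{\langle a,g_\varepsilon\rangle^2}\le C\big(N^{-2r/(2r+1)}+\log^{-2r}(1/\varepsilon)\big)$$
with probability $1-O(1/N)$.

*Proof.* Use the coordinates in the second condition of Definition III.1. In them, the blur has radius at most $C\varepsilon$. For a small constant $\rho>0$, set
$$L=\big\lfloor\min\{N^{1/(2r+1)},\tfrac12\log_2(1/\varepsilon)\}\big\rfloor,\qquad M=N^32^L,\qquad\Delta=\rho/M.$$
For $m\in\mathbb Z^r\times\{0\}^{d-r}$ with $N^3\le|m_1|,\dots,|m_r|<M$, define
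$$a_0(\Delta m)=\frac1{W^r\,m_1\cdots m_r},\qquad W=2\sum_{N^3\le t<M}\frac1t\ge L.$$
Then $\|a_0\|_1=1$ and $\max|a_0|\le N^{-3}$. The sums $\sum_{t\le T}\sin(t\theta)/t$ are bounded uniformly in $T$ and $\theta$. Since $\bar a_0$ factors over the coordinates, $\|a_0\|_*\le CL^{-r}$.

Each template point is within $O(\rho)$ of the origin and at distance at least $\rho2^{-L}\ge\rho\sqrt\varepsilon$ from each of the $r$ hyperplanes. For small $\varepsilon$, the blur at that point crosses none of them. The template has total sum zero and mass $2^{-r}$ on the positive orthant. Hence
$$\langle a_0,g_\varepsilon\rangle=2^{-r}\beta_1(0)+O(\rho),$$
which is bounded away from zero once $\rho$ is fixed small enough.

Finally, $\log M\le CN^{1/(2r+1)}$, so $\sqrt{\log M/N}\le CL^{-r}$. Apply Lemma V.1. ∎

### C. Curved Edges

**Lemma V.3.** Let $g$ be curved. For large $N$ and small $\varepsilon\ge0$, there is a layout of $N$ pixels, in any prescribed neighborhood of the boundary point in Definition III.2, whose survivors carry weights $a$ satisfying
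$$\frac{\|a\|_*^2}{\langle a,g_\varepsilon\rangle^2}\le C\Big(\frac{\log N}N+\varepsilon^{d-1}\Big)$$
with probability $1-O(1/N)$.

*Proof.* Write $i=(i',i_d)$. After a rigid motion, $\Omega=\{i_d>h(i')\}$ near the origin, where $h(0)=0$, $\nabla h(0)=0$, and $\beta_1(0)\ne0$. Take $\rho$ small enough that $|\nabla h|\le\frac12$ and $\det\nabla^2h\ne0$ on $|i'|\le2\rho$.

Choose a smooth $\chi\ge0$ supported in $|i'|\le\rho$, with $\chi(0)>0$. Choose a smooth $\psi_+\ge0$ supported in $[1,3]$ whose integer translates sum to one. For $2\varepsilon<\lambda\le\rho$, put
$$\Psi(t)=\sum_{m=0}^d(-1)^m\binom dm\psi_+(t+4m),\qquad F(i)=\chi(i')\,\Psi\Big(\frac{i_d-h(i')}\lambda\Big).$$
Let $T$ be a positive integer and $\Delta=\lambda/T$. On $\Delta\mathbb Z^d$, define $a_0=F/W$, where $W$ is the sum of $|F|$ over that lattice.

*Response to the landmark.* Only the term $m=0$ of $\Psi$ is supported on the positive axis. Along the lattice column above $i'$, the sum of $F$ is zero, its sum over $\Omega$ is $T\chi(i')$, and the sum of $|F|$ is $2^dT\chi(i')$. The blur at a template point does not cross the boundary. Therefore
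$$\langle a_0,g_\varepsilon\rangle=2^{-d}\beta_1(0)+O(\rho).$$
Fix $\rho$ so that this is bounded away from zero. Summing over the columns also gives $W\ge cT\Delta^{1-d}=c\lambda\Delta^{-d}$.

*Response to sinusoids.* We have $\bar F(\omega)=\lambda\bar\Psi(\lambda\omega_d)I(\omega)$, where
$$I(\omega)=\int\chi(i')e^{-2\pi j(\omega'\cdot i'+\omega_dh(i'))}di'.$$
This is the transform of a smooth compactly supported density on a hypersurface of nonzero Gaussian curvature. Hence $|I(\omega)|\le C|\omega|^{-(d-1)/2}$ by [14, Ch. VIII, Theorem 1]. With $\nu=\lambda\omega$, we obtain
$$|\bar F(\omega)|\le C\lambda^{(d+1)/2}(1+|\nu|)^{-d-1}\tag{11}$$
by considering three cases.

- If $|\nu|\le1$, combine the bound on $I$ with $|\bar\Psi(\nu_d)|=|\bar\psi_+(\nu_d)|\,|1-e^{8\pi j\nu_d}|^d\le C|\nu|^d$.
- If $|\nu|>1$ and $|\nu'|\le|\nu_d|$, combine it with the rapid decay of $\bar\Psi$.
- If $|\nu|>1$ and $|\nu'|>|\nu_d|$, then $|\omega'+\omega_d\nabla h|\ge|\omega|/3$. Repeated integration by parts gives $|I(\omega)|\le C|\omega|^{-d-1}$.

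Poisson summation and (11) now yield
$$\|a_0\|_*\le\frac1{W\Delta^d}\sup_\omega\sum_{m\in\mathbb Z^d}|\bar F(\omega+m/\Delta)|\le C\lambda^{(d-1)/2}.\tag{12}$$

Choose $\lambda=3\varepsilon+(\log N/N)^{1/(d-1)}$ and $T=N^4$. For large $N$, we have $\max|a_0|\le C/T\le N^{-3}$, and Lemma V.1 applies with $M=N^6$. Equations (10) and (12) give the result. ∎

### D. Proof of Theorem IV.1

Let $g=g_q$ be a polyhedral landmark of smallest order, or any landmark if all are curved.

*(i)* Lemmas II.1(c) and IV.6 give $\|g_\varepsilon\|_{X'}^2\le Cs_\varepsilon$. We also have $\|g_\varepsilon\|_{X'}^2\le C/e_N^-$ with probability at least $0.9$. In the polyhedral case this follows from Theorem IV.3 and Markov's inequality, and in the curved case from Lemma II.1(b). Apply Lemma IV.2(a).

*(ii)* Allocate $\lfloor N/p\rfloor$ pixels to each landmark, using Lemma V.2 or V.3. By A3, the neighborhoods and $\varepsilon_0$ can be chosen so that the other blurred landmarks vanish on each group. All $p$ estimates hold together with probability $1-O(1/N)$, and each is at most $C(e_N^++1/s_\varepsilon)$. Apply Lemma IV.2(b).

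*(iii)* For the lower bound, we smooth the classical least favorable spectrum, which is proportional to $|\bar g_\varepsilon|$ [5]. Set
$$\bar R=Z^{-1}\big(|\bar g_\varepsilon|^2+\bar R_e^2\big)^{1/2},$$
where $Z\le1+\|\bar g_\varepsilon\|_{L_1}$ normalizes the integral to one. The function
$$Z\bar R-\bar R_e=\frac{|\bar g_\varepsilon|^2}{Z\bar R+\bar R_e}$$
is nonnegative and Schwartz, so $R$ is regular. By (5) and Lemma IV.6, $\Gamma_{qq}\le Z\|\bar g_\varepsilon\|_{L_1}\le Cs_\varepsilon$. Apply Lemma III.1(a).

For the upper bound, let $R\in\mathcal R$ satisfy the assumptions of [1], and let $\Gamma$ be given by (5). Fourier inversion and Cauchy–Schwarz give
$$\langle a,\gamma x\rangle^2\le(a^\top R_Xa)\,(x^\top H^\top\Gamma Hx)$$
for every finite $X$, $a\in\mathbb R^X$, and $x\in\mathbb R^n$. The continuum information matrix therefore dominates that of $X$. Monotonicity of (4) gives $\mathcal E_\infty\le\mathcal E(X)$. Take for $X$ a successful surviving set from (ii), with $N$ so large that $e_N^+\le1/s_\varepsilon$. ∎

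## VI. Algorithm and Implementation

The constructions give the following filter.

**Procedure 1: Signed-sum filter**

1. For each landmark $q$, draw $\lfloor N/p\rfloor$ pixels from its template distribution $|a_0|$.
2. Once the dead pixels are known, set $a_q=\operatorname{sign}(a_0)$ on the survivors.
3. At each time $k$, compute $y_{k,q}=\langle a_q,z_k\rangle/\langle a_q,g_{q,\varepsilon}\rangle$.
4. Update the estimate by (6), with the gain $K$ from the Appendix.

### A. Computational Complexity

A frame costs at most $N$ additions or subtractions, followed by $O(n^2)$ operations. No noise covariance has to be estimated or inverted. By the proof of Lemma V.1, the random draw and the failures jointly give the stated guarantee with probability $1-O(1/N)$.

### B. Comparisons to Existing Results

The simulation in [1] uses a uniform grid. For a polyhedral landmark of order $r$, a square grid of $N$ pixels covering a fixed window has $\mathcal E(X)\ge c\log^{-2r}N$, even without failures. This is a version of the Lebesgue constant estimate in [7], and it has a short proof.

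Let the pitch be $\Delta\le\frac12$. In lattice coordinates, the grid points in the supports of the functions $\beta$ have size $O(1/\Delta)$. For each half-space $U$, some affine $u$ satisfies $u\ge1$ at those points inside $U$ and $u\le0$ at the others. By Cramer's rule, its coefficients can be taken polynomial in $1/\Delta$. Thus $1_U$ agrees at these points with a sum of $O(\log(1/\Delta))$ functions $\psi(2^{-m}u)$. Lemma II.1 gives $\|g\|_X\le C\log^r(1/\Delta)$, uniformly over translates of the grid and hence also after blurring. Lemma IV.2(a) gives the claim.

Placing pixels generically is worse. For almost every layout, the first coordinates are rationally independent. Kronecker's theorem then gives $\|a\|_*=\|a\|_1$, so $\|g\|_X=\max_X|g|$, which one pixel already attains. This is why the layouts of Section V are random subsets of a lattice.

## VII. Example

Take the dynamics simulated in [1]:
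$$A=\begin{bmatrix}1&1\\0&1\end{bmatrix},\qquad Q=0.01I,\qquad H=\begin{bmatrix}1&0\end{bmatrix}.$$
A range sensor with parallel beams views a flat plate moving along the line of sight. After subtraction of the known background, the measurement has the form (3), with $d=2$ and $g$ the indicator of the plate.

Solving the noise-free Riccati equation gives
$$J_\star=0.005(1+\sqrt5),\qquad K=\big[\,1,\ (\sqrt5-1)/2\,\big]^\top.$$
Suppose that there is no blur and that $\delta=0.01$. Up to logarithms, the best worst-case excess error is $N^{-4/5}$ for a square plate and $N^{-1}$ for a circular one. Reaching excess error $\eta$ therefore takes about $\eta^{-5/4}$ pixels for the square and $\eta^{-1}$ for the disc, although the dynamics and the noise class are identical.

## VIII. Conclusion

For separated landmarks and a fixed positive failure probability, we have determined up to logarithms how closely $N$ pixels can approach the filter of [1] in worst-case stationary noise. A curved edge nearly attains the $1/N$ rate of independent noise. A polyhedral landmark cannot, and its exponent is set by the number of faces that meet at a corner.

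This article does not settle the logarithmic gaps or the polyhedral lower bound for arbitrary weights without failures. Band-limited noise and layouts that change between frames are also natural problems for further work.

## Appendix: Proof of Lemma III.1

Under A1, recursion (4) with $\Gamma=sI$ converges to $P^{(s)}$ from every positive semidefinite initial value [15]. The recursion is increasing in $P_{k-1}$ and decreasing in $\Gamma$. Hence $P^{(s)}$ decreases to a limit $P_\star$ as $s\to\infty$.

Put
$$\Sigma=AP_\star A^\top+Q,\qquad K=\Sigma H^\top(H\Sigma H^\top)^{-1}.$$
Passing to the limit in the covariance form of the Kalman update gives
$$P_\star=(I-KH)\Sigma(I-KH)^\top,\qquad HP_\star=0.\tag{13}$$

*(a)* Choose $s$ with $\Gamma\preceq sI$. Monotonicity gives $P_k\succeq P_\star-o(1)I$. By (13),
$$\operatorname{tr}P_k-J_\star\ge\frac{H_qP_kH_q^\top}{|H_q|^2}-o(1).$$
Fix $x$ such that $Hx$ is the $q$th unit vector. Cauchy–Schwarz and (4) give
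$$1=(H_qx)^2\le(H_qP_kH_q^\top)(x^\top P_k^{-1}x)\le(H_qP_kH_q^\top)(x^\top Q^{-1}x+\Gamma_{qq}).$$
Combining the two inequalities proves (a).

*(b)* By (13),
$$\Sigma=A(I-KH)\Sigma(I-KH)^\top A^\top+Q.$$
Since $Q\succ0$, the matrix $A(I-KH)$ is Schur stable. So is $\Phi=(I-KH)A$, which has the same eigenvalues. The error of (6) obeys
$$e_k=\Phi e_{k-1}+(I-KH)w_{k-1}-Kn_k.$$
By (13), its limiting covariance is $P_\star$ when $V=0$. In general it is
$$P_\star+\sum_{t\ge0}\Phi^tKVK^\top(\Phi^\top)^t,$$
whose trace is at most $J_\star+C\operatorname{tr}V$. ∎
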